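\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wprox}{WProx}

\title{A Short Convergence Proof for Preconditioned\\
Regularized Wasserstein Proximal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the discrete-time convergence theorem of Tan, Osher and Li for the
preconditioned backward regularized Wasserstein proximal method with a quadratic
potential. We give a short proof by viewing the iteration as a perturbed gradient
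step on a square root of the covariance. The proof keeps the original step-size
condition, and needs no common eigenbasis, case distinction or functional
inequality. It allows the initial covariance, the target covariance and the
preconditioner to be non-commuting, which closes a gap in the original argument.
We recover the stated rate for every inverse temperature $\beta\ge1$. For small
$\beta$ that rate is false because a factor of $\beta$ is missing, and we prove
the corrected rate for all $\beta>0$.
\end{abstract}

\section{Introduction}
The task considered here is to draw samples from a Gibbs distribution
\begin{equation}
  \pi(x)\propto\exp(-\beta V(x)),
\end{equation}
given a potential $V:\R^d\to\R$ and an inverse temperature $\beta>0$. Langevin
methods do this by adding noise to gradient descent \cite{RT96}. Score-based
methods replace the noise with a deterministic drift, which requires an estimate
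of the gradient of the log density of the particles.

One such estimate comes from the regularized Wasserstein proximal operator, for
which \cite{LLO23} found a kernel formula. The resulting backward regularized
Wasserstein proximal (BRWP) method was introduced in \cite{TOL24}. That work
computes the Gaussian iterates and their bias, and bounds mixing times for
commuting covariances; non-commuting covariances are considered there in the
continuous-time limit. For strongly log-concave targets, \cite{HOL26} obtain
decay of the Kullback--Leibler (KL) divergence up to a discretization error,
under uniform bounds along the iteration. An accelerated variant is analyzed in
\cite{TOL26}, for Gaussians and with all matrices assumed to commute.

The closest work to ours is \cite{TOL25}, where Tan, Osher and Li introduce the
preconditioned method, PBRWP. Their main result \cite[Thm.~5.3]{TOL25} identifies
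the stationary distribution for a quadratic potential and gives a linear rate in
KL divergence. Their proof passes to a common eigenbasis and expands the
log-determinant one eigenvalue at a time. It estimates the remainder in two
cases, according to the sign of the drift, and finishes with a log-Sobolev
inequality. We are not aware of another proof.

In this note, we replace the eigenvalue analysis with one descent inequality.
Our contributions are the following.
\begin{enumerate}
  \item Section~\ref{sec:gauss} writes the proximal operator as a linear map
  followed by Gaussian noise. Existence and uniqueness of the stationary
  distribution then follow from characteristic functions.
  \item Lemma~\ref{lem:descent} bounds the change in KL divergence by comparing
  the update direction with a gradient. In the commuting setting that the proof
  in \cite{TOL25} treats, the two coincide, and this lemma is the only descent
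  estimate needed.
  \item The statement in \cite{TOL25} also includes cases with no common
  eigenbasis. Lemma~\ref{lem:comm} covers these with one commutator identity,
  and removes the commutation hypothesis altogether.
  \item Section~\ref{ssec:add} compares our statement with the original, and
  corrects the dependence of the rate on $\beta$.
\end{enumerate}
We keep from \cite{TOL25} the conjugation by the preconditioner, the choice of
Lyapunov function, and the final comparison with the Fisher information.
Second-order bounds on a log-determinant are a standard ingredient of descent
lemmas for Stein variational gradient descent \cite{Liu17,KSALG20}. Treating
Gaussian updates as gradient steps on linear maps is familiar from
Bures--Wasserstein optimization \cite{LCBBR22,DBCS23}. The appendix contains the
full proof and two examples.

\section{Background and Notation}
For matrices, $\|\cdot\|$ is the operator norm,
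$\langle X,Y\rangle=\Tr(X^\top Y)$, and $\|X\|_F^2=\langle X,X\rangle$. Fix a
symmetric positive definite preconditioner $M$, and let
$\|x\|_M^2=x^\top M^{-1}x$. For $T>0$, the \emph{preconditioned regularized
Wasserstein proximal operator} (PRWPO) of \cite{TOL25} sends a probability
measure $\rho$ to the density
\begin{equation}\label{eq:kernel}
  \tilde\rho(x)=\wprox^M_{T,V}\rho\,(x)
  =\int\frac{\exp\big(-\frac\beta2\big(V(x)+\frac{\|x-y\|_M^2}{2T}\big)\big)}
  {\int\exp\big(-\frac\beta2\big(V(z)+\frac{\|z-y\|_M^2}{2T}\big)\big)\,dz}
  \,\rho(dy).
\end{equation}
With $\rho_k$ the law of $X_k$ and $\eta>0$ a step-size, the PBRWP iteration is
\begin{equation}\label{eq:pbrwp}
  X_{k+1}=X_k-\eta M\big(\nabla V+\beta^{-1}\nabla\log\tilde\rho_k\big)(X_k)
  =X_k-\eta\beta^{-1}M\,\nabla\log\frac{\tilde\rho_k}{\pi}(X_k).
\end{equation}
We call $\nu$ \emph{stationary} if the iteration started from $\nu$ does not move
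the particles, that is, if $\nabla\log(\tilde\nu/\pi)=0$ holds $\nu$-almost
everywhere. The proof in \cite{TOL25} identifies stationarity with the equation
$\tilde\nu=\pi$. We prove uniqueness in both senses.

\section{Analysis in Gaussian distributions}\label{sec:gauss}
Let $V(x)=x^\top\Sigma^{-1}x/2$, so that $\pi=\gN(0,\beta^{-1}\Sigma)$. Assume
throughout that
\begin{equation}\label{eq:standing}
  cM\preceq\Sigma\preceq CM,\qquad 0<T<c.
\end{equation}
We use the \emph{normalized coordinates} $\sqrt\beta\,M^{-1/2}x$. This change of
variables preserves KL divergences. It turns \eqref{eq:kernel} and
\eqref{eq:pbrwp} into the same formulas with $M=I$, $\beta=1$, the same $T$ and
$\eta$, and target $\gN(0,H^{-1})$, where
\begin{equation}
  H=M^{1/2}\Sigma^{-1}M^{1/2},\qquad C^{-1}I\preceq H\preceq c^{-1}I.
\end{equation}
Set $A=(I+TH)^{-1}$. Since $T<c$, we have $\frac12I\prec A\prec I$.

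\begin{proposition}\label{prop:channel}
In normalized coordinates, if $X\sim\rho$ and $\xi\sim\gN(0,2TA)$ are
independent, then $AX+\xi\sim\tilde\rho$.
\end{proposition}
\begin{proof}
As a function of $x$, the kernel in \eqref{eq:kernel} is proportional to
$\exp\big(-(x^\top A^{-1}x-2x^\top y)/(4T)\big)$. It is therefore the density of
$\gN(Ay,2TA)$.
\end{proof}

\begin{corollary}\label{cor:update}
In normalized coordinates, if $\rho_k=\gN(0,S_k)$, then
$\tilde\rho_k=\gN(0,P_k)$ and $\rho_{k+1}=\gN(0,S_{k+1})$, where
\begin{equation}\label{eq:update}
  P_k=AS_kA+2TA,\qquad G_k=H-P_k^{-1},\qquad
  S_{k+1}=(I-\eta G_k)S_k(I-\eta G_k).
\end{equation}
Moreover, $P_k\succeq TI$ and $T\|G_k\|\le1$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:channel} gives $P_k$, so \eqref{eq:pbrwp} reads
$X_{k+1}=(I-\eta G_k)X_k$. We have $P_k\succeq2TA\succeq TI$. Hence $TH$ and
$TP_k^{-1}$ both lie between $0$ and $I$, and their difference has norm at
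most $1$.
\end{proof}

We state the theorem in the original coordinates and in the notation of
\cite{TOL25}. Let $\Sigma_k$ and $\tilde\Sigma_k$ be the covariances of $\rho_k$
and $\tilde\rho_k$, and put
\[
  \Xi_k=M^{-1/2}\Sigma_kM^{-1/2}=\beta^{-1}S_k,\qquad
  \tilde\Xi_k=M^{-1/2}\tilde\Sigma_kM^{-1/2}=\beta^{-1}P_k,\qquad
  \tilde\Xi_\infty=\beta^{-1}H^{-1}.
\]

\begin{theorem}\label{thm:main}
Let $\beta>0$ and assume \eqref{eq:standing}.
\begin{enumerate}
  \item[(i)] The Gaussian $\hat\pi=\gN(0,\hat\Sigma)$, with
  $\hat\Sigma=\beta^{-1}(\Sigma-T^2M\Sigma^{-1}M)\succ0$, is stationary. It is
  the only probability measure whose PRWPO is $\pi$. It is also the only
  stationary distribution with a density, and in particular the only one whose
  Fourier transform is integrable or square integrable.
  \item[(ii)] Let $\rho_0=\gN(0,\Sigma_0)$, with any $\Sigma_0\succ0$. Suppose
  that at iteration $k$ we have $\Xi_k\succeq\lambda I$ for some $\lambda>0$, and
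  \begin{equation}\label{eq:step}
    \eta\beta^{-1}\le\min\left(
    \frac{1}{2\|\tilde\Xi_k^{-1}-\tilde\Xi_\infty^{-1}\|},\
    \frac{3\lambda_{\min}(\tilde\Xi_k)}{32}\right).
  \end{equation}
  Then
  \begin{equation}\label{eq:rate}
    \KL(\tilde\rho_{k+1}\|\pi)-\KL(\tilde\rho_k\|\pi)
    \le-\frac{\beta\eta}{2C\,[\beta+2T(1+Tc^{-1})\lambda^{-1}]}\,
    \KL(\tilde\rho_k\|\pi).
  \end{equation}
  \item[(iii)] If \eqref{eq:step} holds for every $k$, then
  $\Sigma_k\to\hat\Sigma$, and a single $\lambda>0$ works in (ii) for every $k$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Part (i) follows by taking characteristic functions in
Proposition~\ref{prop:channel}. For (ii), regard the KL divergence as a function
of the factor $Y=AS_k^{1/2}$. Its gradient is $U=G_kAS_k^{1/2}$, while the
iteration replaces $Y$ by $Y-\eta D$ with $D=AG_kS_k^{1/2}$. The step-size
condition makes the divergence decrease by at least
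$\frac\eta2(\|U\|_F^2-\|U-D\|_F^2)$. The error $U-D$ vanishes when the matrices
commute, and its squared norm never exceeds $\frac12\|U\|_F^2$. Finally,
$\|U\|_F^2$ dominates a multiple of the divergence. Part (iii) follows by
compactness. Appendix~\ref{app:proofs} gives all the details.
\end{proof}

\subsection{Additional properties}\label{ssec:add}
The following points relate Theorem~\ref{thm:main} to \cite[Thm.~5.3]{TOL25}.
\begin{enumerate}
  \item \textit{The rate.} Under the same condition \eqref{eq:step}, the
  coefficient stated in \cite{TOL25} is
  \begin{equation}\label{eq:old}
    \frac{\eta}{2C\,[\beta+2T(1+TC^{-1})^{-1}(1+Tc^{-1})^2\lambda^{-1}]}.
  \end{equation}
  Since $c\le C$, the coefficient in \eqref{eq:rate} is at least $\beta$ times
  \eqref{eq:old}. So \eqref{eq:rate} implies the stated bound for every
  $\beta\ge1$, including the normalization $\beta=1$ adopted in the experiments
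  of \cite{TOL25}. For $\beta<1$ we prove only the corrected bound. A correction
  is unavoidable, since \eqref{eq:old} fails for small $\beta$
  (Appendix~\ref{app:beta}). The factor is lost in \cite{TOL25} where the
  log-Sobolev constant of $\pi$ is taken to be $1/C$ instead of $\beta/C$.

  \item \textit{Commutation.} The hypothesis in \cite{TOL25} is that $\Sigma_0$
  commutes with $\Sigma$, but the proof there uses that $S_0$ commutes with $H$.
  The first does not imply the second. If $\Sigma=I$, the first always holds,
  while the second holds only when $\Sigma_0$ commutes with $M$.
  Theorem~\ref{thm:main} needs neither.

  \item \textit{A fixed step-size.} In normalized coordinates, \eqref{eq:step}
  reads
  \begin{equation}\label{eq:stepN}
    \eta\|G_k\|\le\tfrac12,\qquad \eta\|P_k^{-1}\|\le\tfrac3{32}.
  \end{equation}
  By Corollary~\ref{cor:update}, any $\eta\le3T/32$ satisfies this at every
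  iteration, for every initial covariance.
\end{enumerate}

\section{Conclusion}
For quadratic potentials, PBRWP is a gradient step on a factor of the
covariance, up to a commutator whose norm is at most $1/\sqrt2$ times that of
the gradient. This gives a short proof of the convergence theorem of
\cite{TOL25}, with its dependence on $\beta$ corrected and with no commutation
assumption. The argument relies on the linearity of the score, so it does not
address general potentials or finitely many particles. It would be interesting
to know whether the commutator estimate also applies to the accelerated method
of \cite{TOL26}.

\appendix
\section{Proofs for Gaussian analysis}\label{app:proofs}
We work in normalized coordinates. Fix $k$, drop it from the notation, and write
$P_+$ for $P_{k+1}$. Define
\[
  Y=AS^{1/2},\qquad U=GY,\qquad D=AGS^{1/2}.
\]
By \eqref{eq:update},
\[
  P=YY^\top+2TA,\qquad P_+=(Y-\eta D)(Y-\eta D)^\top+2TA.
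\]
The KL divergence of $\gN(0,P)$ from $\pi=\gN(0,H^{-1})$ is
\begin{equation}\label{eq:F}
  F(P)=\tfrac12\big[\Tr(HP)-d-\log\det(HP)\big]
  =\tfrac12\sum_i(r_i-1-\log r_i),
\end{equation}
where $r_i>0$ are the eigenvalues of $HP$.

\subsection{Descent inequality}
\begin{lemma}\label{lem:descent}
Under \eqref{eq:stepN},
\[
  F(P_+)-F(P)\le-\eta\langle U,D\rangle+\tfrac\eta2\|D\|_F^2
  =-\tfrac\eta2\big(\|U\|_F^2-\|U-D\|_F^2\big).
\]
\end{lemma}
\begin{proof}
Since $\eta\|H\|\le\eta\|G\|+\eta\|P^{-1}\|\le\frac{19}{32}$, the trace term of
$F$ satisfies
\begin{equation}\label{eq:trace}
  \tfrac12\Tr\big(H(P_+-P)\big)
  =-\eta\langle HY,D\rangle+\tfrac{\eta^2}2\langle HD,D\rangle
  \le-\eta\langle HY,D\rangle+\tfrac{19}{64}\eta\|D\|_F^2.
\end{equation}
For the determinant term, let $J=DY^\top P^{-1}$. From $YY^\top\preceq P$ we get
$Y^\top P^{-1}Y\preceq I$. Therefore $\|J\|_F^2\le\|P^{-1}\|\,\|D\|_F^2$, and
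\begin{equation}\label{eq:compare}
  P_+-(I-\eta J)P(I-\eta J)^\top=\eta^2D(I-Y^\top P^{-1}Y)D^\top\succeq0.
\end{equation}
Next, $SAP^{-1}=A^{-1}-2TP^{-1}$ by \eqref{eq:update}, and
$A^{-1}-TP^{-1}=I+TG$ commutes with $G$. Hence
\[
  J=AG(A^{-1}-2TP^{-1})=G-TA(P^{-1}G+GP^{-1}).
\]
As $\|A\|\le1$ and $T\|G\|\le1$, this gives
$\eta\|J\|\le\frac12+2\cdot\frac3{32}<\frac34$. We now use \eqref{eq:compare},
the power series of the logarithm, and the bound
$|\Tr J^n|\le\|J\|^{n-2}\|J\|_F^2$ for $n\ge2$:
\begin{align*}
  \tfrac12\log\frac{\det P}{\det P_+}
  &\le-\log\det(I-\eta J)=\sum_{n\ge1}\frac{\eta^n}{n}\Tr J^n\\
  &\le\eta\Tr J+2\eta^2\|J\|_F^2
  \le\eta\langle P^{-1}Y,D\rangle+\tfrac{12}{64}\eta\|D\|_F^2.
\end{align*}
Add this to \eqref{eq:trace}, and note that $HY-P^{-1}Y=U$ and
$\frac{31}{64}\le\frac12$.
\end{proof}

\subsection{Non-commuting covariances}
If $S$ commutes with $H$, then $D=U$ and the next lemma is not needed.

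\begin{lemma}\label{lem:comm}
For every $S\succeq0$, we have $\|U-D\|_F^2\le\frac12\|U\|_F^2$.
\end{lemma}
\begin{proof}
Let $B=YY^\top$, and let $W=HG-GH$, which is antisymmetric. From $G=H-P^{-1}$
and $A^{-1}=I+TH$ we get
\[
  GP-PG=HP-PH=PWP,\qquad GA-AG=TAWA.
\]
The second identity shows that $U-D=AZ$, where $Z=TWY$. Substituting $P=B+2TA$
into the first gives
\[
  GB-BG=BWB+2T^2AWA+2T(AWB+BWA).
\]
Take the inner product with $W$. The first two terms on the right contribute
nonnegative amounts, because $A,B\succeq0$. Transposition gives
$\langle BG,W\rangle=-\langle GB,W\rangle$ and
$\langle BWA,W\rangle=\langle AWB,W\rangle$. Thus
$\langle GB,W\rangle\ge2T\langle AWB,W\rangle$, which after multiplication by
$T$ is
\[
  \langle U,Z\rangle\ge2\langle AZ,Z\rangle.
\]
Since $2A\succeq I$, Cauchy--Schwarz yields $\|Z\|_F\le\|U\|_F$. Since
$A^2\preceq A$, we conclude that
\[
  2\|AZ\|_F^2\le2\langle AZ,Z\rangle\le\langle U,Z\rangle\le\|U\|_F^2.\qedhere
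\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Stationary distribution.} Let $\varphi$ be the characteristic function
of a probability measure $\nu$. By Proposition~\ref{prop:channel}, the equation
$\tilde\nu=\pi$ says that
$\varphi(At)\,e^{-Tt^\top At}=e^{-t^\top H^{-1}t/2}$ for all $t$. This holds
exactly when $\nu=\gN(0,\hat S)$, where
\[
  \hat S=A^{-1}H^{-1}A^{-1}-2TA^{-1}=H^{-1}-T^2H,
\]
and $\hat S\succ0$ because $TH\prec I$. This measure is stationary, and in the
original coordinates it is $\hat\pi$.

Conversely, let $\nu$ be stationary with a density. Then
$\nabla\log(\tilde\nu/\pi)$ vanishes on a set of positive Lebesgue measure. It is
real analytic, since $\tilde\nu$ is a convolution with a Gaussian. A real
analytic function on $\R^d$ that vanishes on such a set vanishes identically
\cite{Mit20}. So $\tilde\nu=\pi$, which proves (i).

\medskip\noindent
\textbf{Rate.} Under \eqref{eq:stepN}, the two lemmas give
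\begin{equation}\label{eq:decay}
  F(P_+)-F(P)\le-\tfrac\eta4\|U\|_F^2.
\end{equation}
Let $\kappa=2T(1+Tc^{-1})/(\beta\lambda)$. Since $S\succeq\beta\lambda I$ and
$A^{-1}\preceq(1+Tc^{-1})I$, we have $2TA^{-1}\preceq\kappa S$. Multiplying by
$A$ on both sides gives $2TA\preceq\kappa YY^\top$, so
$P\preceq(1+\kappa)YY^\top$. Using $-\log r\le r^{-1}-1$ in \eqref{eq:F},
\[
  2F(P)\le\sum_i(r_i-2+r_i^{-1})=\Tr(GPGH^{-1})
  \le C\Tr(GPG)\le C(1+\kappa)\|U\|_F^2.
\]
Substituting this into \eqref{eq:decay} gives \eqref{eq:rate}, which proves (ii).

\medskip\noindent
\textbf{Existence of a uniform $\lambda$.} Suppose \eqref{eq:stepN} holds for all
$k$. Each $I-\eta G_k$ is then invertible, so each $S_k\succ0$. By
\eqref{eq:decay}, which does not involve $\lambda$, the sequence $F(P_k)$ is
nonincreasing and $U_k\to0$. By \eqref{eq:F}, the sequences $P_k$ and $S_k$ are
bounded.

At any limit point $S\succeq0$ we have $GY=0$, and we claim that $G\preceq0$.
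Let $v$ be an eigenvector of $G$ with eigenvalue $g\ne0$. Then $Y^\top v=0$, so
$Pv=2TAv$. Together with $THA=I-A$, this gives
\[
  Tg\,v^\top Av=Tv^\top(H-P^{-1})Av=v^\top(\tfrac12I-A)v<0,
\]
and so $g<0$.

If $\lim F(P_k)>0$, then every limit point has $G\ne0$, and hence
$\det(I-\eta G)>1$. By compactness, $\liminf\det(I-\eta G_k)>1$. Then
$\det S_k\to\infty$ by \eqref{eq:update}, contradicting boundedness. Therefore
$F(P_k)\to0$, so $P_k\to H^{-1}$ and $S_k\to\hat S$. A sequence of positive
definite matrices with a positive definite limit is uniformly bounded below,
which proves (iii). \qed

\section{Additional results}
The examples below are not used in the proof. In both, $d=1$, $M=\Sigma=c=C=1$
and $T=\frac12$. Thus $A=\frac23$ and $\hat S=\frac34$.

\subsection{Dependence of the rate on \texorpdfstring{$\beta$}{beta}}\label{app:beta}
Take $\eta=3T/32$ and $\Sigma_0=\beta^{-1}$, so that \eqref{eq:step} holds for
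all $k$. The normalized iterates start at $S_0=1$ and do not depend on $\beta$.
Neither do $F(P_0)>0$ and $\ell=\inf_kS_k$, and $\ell>0$ by
Theorem~\ref{thm:main}(iii). With $\lambda=\ell/\beta$, the coefficient
\eqref{eq:old} equals $\eta\ell/(\beta(2\ell+3))$. This exceeds $1$ for small
$\beta$, and the bound stated in \cite{TOL25} would then make
$\KL(\tilde\rho_1\|\pi)$ negative.

\subsection{The notion of stationarity}
The uniqueness claim places no restriction on $\eta$, so it cannot be read as
uniqueness of a law preserved by the iteration. For $\beta=1$ and
$S=\frac{15}8$, we have $P=\frac32$ and $G=\frac13$. With $\eta=6$ the update is
$X\mapsto-X$. It preserves $\gN(0,\frac{15}8)$, whose Fourier transform decays
faster than that of $\hat\pi$. The density assumption in
Theorem~\ref{thm:main}(i) also cannot simply be dropped, since the Dirac mass at
the origin is stationary.

\end{document}
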